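# Identifying Mixtures of Gaussian Processes by a Power Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Li, Wang and Yao (2014) showed that a finite mixture of smooth Gaussian processes is identifiable when some time point separates the components by mean or variance. Their proof rests on the identifiability of univariate and multivariate normal mixtures. We give a short proof that uses neither result. We evaluate the moment generating function along one explicit curve, on which every mean and covariance value appears as a separate coefficient of a polynomial. A single limit then finishes the argument. The proof applies to every finite mixture with positive weights and distinct components, on any index set, with no smoothness or nonsingularity assumption.

**Keywords:** Identifiability, Gaussian process, Finite mixture, Kronecker substitution, Moment generating function

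## 1 Introduction

Samples of curves often come from several unobserved groups. A natural model gives each group its own Gaussian process, as in the functional clustering of James and Sugar (2003). Huang et al. (2014) estimated such mixtures by kernel smoothing and used them to classify daily customer flows in a supermarket. The fitted groups can be interpreted only if the law of the curves determines them. Theorem 1 of that paper establishes this when the mean and covariance functions are smooth and the components are separated at some time point.

The corresponding question for random vectors is classical. Teicher (1963) treated univariate normal mixtures by ordering the components so that one transform dominates the rest. Yakowitz and Spragins (1968) treated the multivariate case by choosing a direction along which the components remain distinct; Delon and Desolneux (2020, Proposition 2) give a modern version of this projection proof. There are other routes. Liu and Moitra (2021) isolate a component with differential operators, and Fraiman et al. (2024, Theorem 3.3) deduce identifiability from Borel's theorem on exponentials of entire functions.

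In this paper we replace the direction by a curve. Two time points already show the idea. If $X$ is Gaussian with mean $\mu$ and covariance $G$, then

$$\log \mathrm{E}\exp\{xX(s)+x^{10}X(t)\}=\mu(s)x+\tfrac12G(s,s)x^{2}+\mu(t)x^{10}+G(s,t)x^{11}+\tfrac12G(t,t)x^{20}.$$

Each parameter has its own power of $x$. Components that differ on $\{s,t\}$ therefore give different polynomials, and one of them dominates as $x\to\infty$.

Both ingredients are old. Substituting widely spaced powers of one variable for several variables is due to Kronecker (1882), and the dominant-term argument is Teicher's. We have not seen them combined for this problem. Our contribution is the proof: the conclusion, even in the generality given here, can also be deduced from Yakowitz and Spragins (1968).

Section 2 sets up the model and states the results. Section 3 shows how the parameters are read off, and Section 4 gives an example and compares the proof with earlier ones. A brief discussion follows in Section 5, and the Appendix contains the proofs.

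## 2 Model and Identifiability

Let $\mathbb T$ be a nonempty set. An unobserved label $\mathcal C$ takes the values $c=1,\dots,C$ with probabilities $\rho_c>0$. Conditionally on $\mathcal C=c$, the process $\{X(t):t\in\mathbb T\}$ is Gaussian with mean function $\mu_c$ and possibly singular covariance function $G_c$. We call the pair $(\mu_c,G_c)$ a *component* and the finite list $(\rho_c,\mu_c,G_c)_{c\le C}$ a *representation*. The *total weight* of a pair $(\mu,G)$ is the sum of those $\rho_c$ for which $(\mu_c,G_c)=(\mu,G)$. It is zero if the pair does not occur.

As usual, the mixture is *identifiable* if every representation with distinct components and the same finite-dimensional distributions is a reordering of the given one. The competing representation may have any finite number of components. Put

$$\mathbf S=\{t\in\mathbb T:(\mu_i(t),G_i(t,t))=(\mu_j(t),G_j(t,t))\text{ for some }i\ne j\}.$$

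**Theorem 1** *Two representations with the same finite-dimensional distributions give the same total weight to every pair $(\mu,G)$. Hence a finite mixture of Gaussian processes with positive weights and distinct components is identifiable. In particular, the mixture is identifiable if the complement of $\mathbf S$ is not empty.*

The last assertion is Theorem 1 of Huang et al. (2014), with the assumptions of smoothness and positive definiteness removed.

Since discontinuous covariances are allowed, the theorem also applies to the two observation models of that paper. In the first,

$$y(t)=X(t)+\epsilon(t),\tag{2.1}$$

where the errors $\epsilon(t)$ are independent $N(0,\sigma^2)$ variables, independent of $(\mathcal C,X)$. In the second, conditionally on $\mathcal C=c$,

$$y(t)\sim N\{\mu_c(t),\sigma_c^{*2}(t)\}\quad\text{independently over }t.\tag{2.2}$$

**Theorem 2** *(a) Let $\mathbb T$ be an interval of positive length. Among models (2.1) with distinct components and continuous covariance functions $G_c$, the finite-dimensional distributions of $y$ determine $\sigma^2$ and, up to order, the triples $(\rho_c,\mu_c,G_c)$.*

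*(b) Among models (2.2) with distinct pairs of functions $(\mu_c,\sigma_c^{*2})$, the finite-dimensional distributions of $y$ determine the triples $(\rho_c,\mu_c,\sigma_c^{*2})$ up to order.*

Part (b) contains Theorem 2 of Huang et al. (2014), understood as a statement about the joint law used in their likelihood (3.1).

## 3 Recovery Procedure

The proof of Theorem 1 can be read as a procedure. Fix times $t_0,\dots,t_N$, merge any components that agree on them, and put

$$Z_x=\sum_{j=0}^N x^{10^j}X(t_j),\qquad M(x)=\mathrm E\,e^{Z_x}=\sum_c\rho_c\,e^{p_c(x)}.$$

Here $p_c$ is the polynomial of component $c$, written out in (A.1).

*Step 1:* Find the unique polynomial $Q$ such that $\log M(x)-Q(x)\to0$ as $x\to\infty$. It equals $\log\rho_c+p_c$, where $p_c$ is eventually the largest of the polynomials present.

*Step 2:* Read $\rho_c$ from the constant term of $Q$, and all the values $\mu_c(t_j)$ and $G_c(t_j,t_l)$ from its other coefficients.

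*Step 3:* Replace $M$ by $M-e^Q$. Stop if the result is zero, and otherwise return to Step 1.

**Remark.** The proof of Huang et al. (2014) uses only the laws of $(X(r),X(s),X(t))$ for one fixed $r\notin\mathbf S$. This refinement also follows from Theorem 1, by their device of labelling components at $r$. Let $(\pi_d,\nu_d,H_d)_{d\le D}$ produce the same trivariate laws. By Theorem 1 on the index set $\{r\}$, component $d$ agrees at $r$ with exactly one original component $c(d)$, and $\rho_c=\sum_{d:\,c(d)=c}\pi_d$. By Theorem 1 on $\{r,s,t\}$, it agrees there with some original component, which can only be $c(d)$. Since $s$ and $t$ are arbitrary, $(\nu_d,H_d)=(\mu_{c(d)},G_{c(d)})$, so all total weights agree.

## 4 Example and Comparison

### 4.1 An Example

On $\mathbb T=[0,1]$, take $C\ge2$, $\mu_c=0$ and $G_c(s,t)=\exp\{-\theta_c(s-t)^2\}$ with distinct $\theta_c>0$. Every component is standard normal at every time. Thus $\mathbf S=\mathbb T$, and the condition of Huang et al. (2014) fails. Theorem 1 still applies. With $t_0=0$ and $t_1=1$,

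$$p_c(x)=\tfrac12x^2+e^{-\theta_c}x^{11}+\tfrac12x^{20},$$

and the procedure returns the components in increasing order of $\theta_c$.

### 4.2 Comparison with Earlier Proofs

Huang et al. (2014) invoke the univariate theorem at one time point and the multivariate theorem at triples of time points. They then reconcile the resulting permutations and finish by continuity. Our proof of Theorem 1 needs none of these four steps. Its only input from probability is the formula $\mathrm Ee^Z=\exp(\mathrm EZ+\frac12\mathrm{Var}Z)$ for a normal variable $Z$. Unlike the arguments of Fraiman et al. (2024) and Liu and Moitra (2021), it uses neither complex analysis nor repeated differentiation.

The closest argument, and the shortest self-contained one previously known to us, is the projection proof applied at finitely many times. It has two substantive steps. The first shows that some direction avoids a finite union of hyperplanes and quadrics determined by the two representations. The second finds a dominant term along that direction. We keep only the second step. The first is replaced by a formula that does not involve the parameters and is checked by looking at decimal digits.

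The projection proof cannot make the same saving by fixing its directions in advance, as a standard parity construction from discrete tomography shows; compare Fraiman et al. (2024, Example 4.7). Given directions $u_1,\dots,u_L$ in dimension at least two, choose $b_l\perp u_l$ with $\|b_l\|=2^l$. The subset sums $b_A=\sum_{l\in A}b_l$ are distinct. Form the equally weighted mixture of the laws $N(b_A,I)$ over sets $A$ of even size, and do the same over sets of odd size. These two mixtures share no component. Yet they have the same projection on each $u_l$, because adding or removing $l$ changes the parity of $A$ and leaves $u_l^Tb_A$ unchanged. So no finite family of lines distinguishes all finite normal mixtures, whereas the single curve $(x,x^{10},x^{100},\dots)$ does.

## 5 Discussion

After the substitution, identifiability for Gaussian processes takes the same single limit as identifiability for univariate normals. Finiteness of the mixture is used to choose the time points and to select a largest polynomial. It cannot be dropped, since a normal mixture of normal laws with a common variance is again normal. The procedure of Section 3 operates on the exact law and depends on its extreme tails, so we do not propose it as an estimator.

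## Appendix

### Proof of Theorem 1

Suppose that some pairs receive different total weights in the two representations. List these pairs as $(m_k,\Gamma_k)$, $k=1,\dots,K$, and let $a_k\neq0$ be the differences of the total weights. Any two of the pairs differ in some mean value or some covariance value. We can therefore choose finitely many times $t_0,\dots,t_N$ on which all $K$ pairs are distinct.

For real $x$, put $Z_x=\sum_{j=0}^Nx^{10^j}X(t_j)$. Under the component $(m_k,\Gamma_k)$ this variable is normal, possibly with zero variance, so $e^{Z_x}$ has expectation $e^{p_k(x)}$, where

$$p_k(x)=\sum_j m_k(t_j)\,x^{10^j}+\frac12\sum_j\Gamma_k(t_j,t_j)\,x^{2\cdot10^j}+\sum_{j<l}\Gamma_k(t_j,t_l)\,x^{10^j+10^l}.\tag{A.1}$$

Computing $\mathrm Ee^{Z_x}$ from each representation and subtracting gives

$$\sum_{k=1}^Ka_k\,e^{p_k(x)}=0\qquad\text{for all }x.\tag{A.2}$$

The exponents in (A.1) are positive and have different decimal expansions. Hence $p_1,\dots,p_K$ are distinct polynomials without constant term, and the difference of any two tends to $+\infty$ or $-\infty$ as $x\to\infty$. Number them so that $p_1$ is eventually the largest. Dividing (A.2) by $e^{p_1(x)}$ and letting $x\to\infty$ gives $a_1=0$, a contradiction. This proves the first assertion.

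When each representation has distinct components, the total weights are the individual weights, so the two lists agree up to order. Finally, if $r\notin\mathbf S$, the components are distinct because they already differ at $r$. ∎

### Proof of Theorem 2

(a) The process $y$ is a mixture of Gaussian processes with distinct components, whose covariance functions are $G_c(s,t)+\sigma^2I(s=t)$. Let a second model, with covariance functions $H_d$ and error variance $\tau^2$, give the same distributions. By Theorem 1, after reordering, the weights and mean functions agree and

$$G_c(s,t)+\sigma^2I(s=t)=H_c(s,t)+\tau^2I(s=t)\qquad\text{for all }c,s,t.$$

Thus $G_c=H_c$ off the diagonal, and hence everywhere by continuity. Taking $s=t$ gives $\sigma^2=\tau^2$.

(b) Apply Theorem 1 with the covariance functions $\sigma_c^{*2}(t)I(s=t)$. ∎
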